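# The Exact Adversarial Tradeoff in Kalman Filtering, and When It Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust state estimators lose accuracy on clean data, but existing analyses of this loss concern linear estimators. We determine the exact tradeoff over **all causal filters**, for every detectable linear Gaussian system with nondegenerate noise, in the limit of a long horizon. The adversary sees the whole realization and perturbs the measurements within an $\ell^2$ budget. The Pareto boundary is the value of a convex program in which the adversary first attacks invisibly and then attacks openly. It is attained by a linear filter that switches once, when a whiteness test fails.

It follows that the tradeoff is often an artifact of linearity. For almost every system and all small budgets, one nonlinear filter has both the standard risk of the Kalman filter and the least possible adversarial risk, although no linear filter does. For a class of unstable systems, both optima are attained at every budget. Where the tradeoff persists, retaining Kalman accuracy costs at most a factor of four in adversarial risk, however poorly observable the system is. The factor four is sharp.

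## 1 Introduction

Training a model against small adversarial perturbations tends to increase its error on unperturbed inputs. A basic question is whether this tradeoff is forced by the data or by the class of models [1, 2, 3].

Zhang, Lee, Hassani and Matni [4] brought this question to dynamical systems by posing the adversarially robust Kalman filtering problem. They bounded the gap between the adversarial and standard risks of the Kalman estimator through the observability gramian, and computed Pareto boundaries over linear estimators. In a short-horizon experiment, a neural network traced roughly the same boundary, which suggested that nonlinearity does not help. They left infinite-horizon filtering open. Their later work [5] gives linear time-invariant robust designs for a time-averaged cost and bounds the nominal performance that these designs give up. Neither work determines how much accuracy an arbitrary filter must give up.

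We answer this question for long-horizon filtering, with the adversary of [4] and the time-averaged normalization of [5]. Our contributions are as follows.

- We characterize the Pareto boundary over all causal measurable filters and give a filter that attains it (Theorem 1). The system need not be stable.
- We prove that, for almost every system and all small budgets, the boundary collapses to a single point, while the tradeoff among linear filters remains strict (Theorem 2).
- We prove that the boundary collapses at every budget for unstable systems with weak process noise and no eigenvalue on the unit circle (Theorem 3).
- We give a sharp bound on the tradeoff that does not involve observability, and show that every stable system has a strict tradeoff at large budgets (Theorem 4).

The collapse has a dynamical cause. The current filtering error is correlated with future innovations. The most damaging small attack is built from that error, so it generically changes the spectrum of the innovations to first order and can be detected. Only undetectable attacks force a filter to behave conservatively on clean data. These can be weaker than the attacks that even the most robust filter must suffer.

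Section 2 poses the problem and describes the filter. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Related Work

**Robustness-accuracy tradeoffs:** Exact tradeoffs are known for linear predictors in Gaussian regression [2] and for Gaussian mixture classification [3]. Krainovic et al. [6] find the optimal robust linear denoiser for a subspace model. Bahmani [7] gives lower bounds for general predictors. These problems are static and have no causality constraint.

**Robust estimation:** Objectives that combine white noise with a bounded-power disturbance go back to mixed $\mathcal H_2/\mathcal H_\infty$ theory [8]. Hassibi and Kailath [9] showed that finite-horizon least-mean-squares estimation under an $\mathcal H_\infty$ constraint leads to nonlinear filters. In Wasserstein robust filtering with a Gaussian nominal law, a linear filter is minimax and a Gaussian law is least favorable [10, 11]. We borrow that saddle point idea. It concerns the worst-case risk alone, and so identifies only the lowest level of the Pareto boundary.

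**Stealthy attacks and switching:** Whiteness tests on innovations are classical [12]. The damage that statistically hidden attacks can cause is studied in [13, 14, 15]. Running an optimistic method until a test fails is the idea behind the bandit algorithm of [16], and a tradeoff between security and efficiency in hypothesis testing is studied in [17]. The new points here are that a test and a single switch are exactly optimal among all causal filters, and that the resulting tradeoff is often trivial.

## 2 Adversarially Robust Filtering over Long Horizons

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $\ell^2$ norm of a signal, and $\|\cdot\|_{\rm op}$ for the operator norm. Transfer functions use the delay variable $\lambda$ and have norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. An integral without limits is the mean over $|\lambda|=1$. For stationary signals, $\mathbb E|a|^2$ and $\mathbb E\langle a,u\rangle$ are evaluated at time zero, and $S_{au}(\lambda)=\sum_\ell \mathbb E[a_\ell u_0^\top]\lambda^\ell$.

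### 2.1 State Estimation and Innovations

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge1,$$
where $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. The variables $x_1$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are independent.

**Assumption 1.** The pair $(A,C)$ is detectable, $C\neq0$, and $\Sigma_w,\Sigma_v\succ0$. The initial state is $\mathcal N(0,P)$, where $P$ is the steady-state prediction error covariance.

This assumption holds throughout. Set
$$\Omega=CPC^\top+\Sigma_v,\quad K_0=PC^\top\Omega^{-1},\quad P^+=(I-K_0C)P,\quad A_f=(I-K_0C)A.$$
Then $P=AP^+A^\top+\Sigma_w$, $P^+\succ0$, and $A_f$ is stable.

The estimator receives $z=y+\delta$. A *filter* $f$ specifies, for each horizon $T$ and each $t\le T$, a Borel function $f^T_t(z_1,\dots,z_t)$. It is *linear* if all these functions are linear. For a budget $\varepsilon>0$, define
$$\mathrm{SR}_T(f)=\frac1T\,\mathbb E\|x-f^T(y)\|^2,\qquad \mathrm{AR}_T(f)=\frac1T\,\mathbb E\sup_{\|\delta\|^2\le T\varepsilon^2}\|x-f^T(y+\delta)\|^2,$$
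with norms taken over $1\le t\le T$. The supremum is universally measurable. The standard and adversarial risks $\mathrm{SR}(f)$ and $\mathrm{AR}(f)$ are the upper limits as $T\to\infty$.

Run the Kalman filter on $z$, starting from $\hat x_0=0$:
$$\hat x_t=A_f\hat x_{t-1}+K_0z_t,\qquad u_t=\Omega^{-1/2}(z_t-CA\hat x_{t-1}).$$
The maps $z\mapsto\hat x$ and $z\mapsto u$ have the stable transfer functions
$$K=(I-\lambda A_f)^{-1}K_0,\qquad W=\Omega^{-1/2}(I-\lambda CAK).$$
Let $e$ and $\nu$ be the error and normalized innovation when there is no attack. Under attack, the error $a=x-\hat x$ and the innovation $u$ are
$$a=e-K\delta,\qquad u=\nu+W\delta. \tag{1}$$

Extend the white noise $\xi_t=(\Sigma_w^{-1/2}w_{t-1},\Sigma_v^{-1/2}v_t)$ to $t\in\mathbb Z$. We may take $e$ to be the stationary solution of
$$e_t=A_fe_{t-1}+(I-K_0C)w_{t-1}-K_0v_t,$$
with $x_1=Ae_0+w_0$. In terms of $\zeta=(\xi,\delta)$, equation (1) then reads $a=G_a\zeta$ and $u=G_u\zeta$, where $G_a,G_u$ are stable, causal and rational. The process $\nu$ is standard white noise, and $e_t$ is independent of $(\nu_j)_{j\le t}$.

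Since $z\mapsto u$ is a causal bijection, every filter has the form $f_t=\hat x_t+g_t(u_1,\dots,u_t)$. Its error is $a-g(u)$, and
$$\mathrm{SR}_T(f)=\mathrm{SR}_\star+\tfrac1T\mathbb E\|g(\nu)\|^2,\qquad \mathrm{SR}_\star:=\operatorname{tr}P^+. \tag{2}$$

### 2.2 Stationary and Stealthy Attacks

The adversary above is restricted only by its budget. The answer, however, is expressed through a smaller class of attacks.

**Definition 1.** A *stationary attack* $M$ is the autocovariance sequence of a centered stationary Gaussian process $\zeta=(\xi,\delta)$ in which $\xi$ is standard white noise. Its power is $\operatorname{pow}(M)=\mathbb E|\delta|^2$. It is *stealthy* if $u=G_u\zeta$ is standard white noise.

Both classes are convex and contain the zero attack $\delta=0$. Let $\mathcal P$ be the set of real $n\times p$ matrix polynomials in $\lambda$, that is, causal filters with finite impulse response. Define
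$$J(L,M)=\mathbb E|a-Lu|^2,\qquad \operatorname{mmse}(M)=\inf_{L\in\mathcal P}J(L,M).$$
The function $J$ is convex in $L$ and affine in $M$. For stealthy $M$, it is defined for all $L\in\mathcal H_2$. Set
$$U(b)=\max_{\operatorname{pow}(M)\le b}\operatorname{mmse}(M),\qquad H(b)=\max_{\substack{M\text{ stealthy}\\ \operatorname{pow}(M)\le b}}J(0,M),\qquad \mathrm{AR}_\star=U(\varepsilon^2).$$
Thus $U$ is the error that an attack can force on a filter that knows the law of the attack. The function $H$ is the error that an invisible attack can cause to the Kalman filter. Both are finite, concave and nondecreasing. We will see that $\mathrm{AR}_\star$ is the least adversarial risk of any filter.

### 2.3 A Filter with One Switch

**Algorithm 1.** The inputs are a horizon $T$, corrections $L_1,\dots,L_k\in\mathcal P$, and fallbacks $L'_0,\dots,L'_{k-1}\in\mathcal P$. Put $t_j=\lfloor jT/k\rfloor$, and set $u_t=0$ for $t\le0$. At each time $t$:

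1. Update $\hat x_t$, $u_t$ and the statistics
$$D_\ell(t)=\sum_{j=1}^t u_ju_{j-\ell}^\top-t\,\mathbf 1_{\{\ell=0\}}I,\qquad 0\le\ell\le\log T.$$
2. The first time that $\max_\ell|D_\ell(t)|>T^{2/3}$, raise an alarm and record the index $i$ with $t_i<t\le t_{i+1}$.
3. Before the alarm, output $\hat x_t+(L_ju)_t$, where $t_{j-1}<t\le t_j$. From the alarm on, output $\hat x_t+(L'_iu)_t$.

## 3 Robustness-Accuracy Tradeoffs over All Causal Filters

### 3.1 The Pareto Boundary

A *schedule* is a function $\mathbf L\in L^2([0,1];\mathcal H_2)$, with $\|\mathbf L\|^2=\int_0^1\|\mathbf L(\theta)\|_2^2\,d\theta$. A *step schedule* is a step function with values in $\mathcal P$. For $0\le\tau<1$, let
$$V_\tau(\mathbf L)=\sup\Big\{\int_0^\tau J(\mathbf L(\theta),\mathbf M(\theta))\,d\theta+(1-\tau)\operatorname{mmse}(M')\Big\}. \tag{3}$$
The supremum is over step functions $\mathbf M$ with stealthy values and stationary attacks $M'$, subject to
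$$\int_0^\tau\operatorname{pow}(\mathbf M(\theta))\,d\theta+(1-\tau)\operatorname{pow}(M')\le\varepsilon^2.$$
Here the adversary stays hidden for a fraction $\tau$ of the horizon and then attacks openly. Define
$$V(\mathbf L)=\sup_{0\le\tau<1}V_\tau(\mathbf L),\qquad F(s)=\inf_{\|\mathbf L\|^2\le s}V(\mathbf L).$$
Since $V$ is convex, $F(s)$ is the value of a convex program.

**Theorem 1.** *For every $\varepsilon>0$ and $s\ge0$,*
$$\min\{\mathrm{AR}(f):\ \mathrm{SR}(f)\le\mathrm{SR}_\star+s\}=F(s),$$
*where the minimum is over all filters. It is attained by Algorithm 1, with inputs depending on $T$. Moreover, every filter with $\mathrm{SR}(f)\le \mathrm{SR}_\star+s$ satisfies $\liminf_T\mathrm{AR}_T(f)\ge F(s)$.*

The attacks can be eliminated from (3). For $\gamma\ge0$, let
$$\phi(L,\gamma)=\sup_{M\text{ stealthy}}[J(L,M)-\gamma\operatorname{pow}(M)],\qquad \psi(\gamma)=\sup_M[\operatorname{mmse}(M)-\gamma\operatorname{pow}(M)].$$
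Write $\tilde L=K+LW$ for the full filter with correction $L$, and let $\gamma_\infty=\inf_{L\in\mathcal P}\|\tilde L\|_\infty^2$. The transfer functions from $\xi$ to $x$ and $y$ are
$$\mathcal X=[(I-\lambda A)^{-1}\Sigma_w^{1/2},\ 0],\qquad \mathcal Y=C\mathcal X+[0,\ \Sigma_v^{1/2}].$$

**Lemma 1.** *For a step schedule $\mathbf L$ and $\tau<1$,*
$$V_\tau(\mathbf L)=\inf_{\gamma>\gamma_\infty}\Big\{\gamma\varepsilon^2+\int_0^\tau\phi(\mathbf L(\theta),\gamma)\,d\theta+(1-\tau)\psi(\gamma)\Big\}. \tag{4}$$
*For $\gamma>\gamma_\infty$ and $L\in\mathcal P$, with $|\cdot|_*$ denoting the nuclear norm,*
$$\phi(L,\gamma)=\int\Big(|\mathcal X|^2+|\tilde L\mathcal Y|^2-2\gamma|\mathcal Y|^2+2\big|(\gamma\mathcal Y^*-\mathcal X^*\tilde L)\mathcal Y\big|_*\Big),$$
$$\psi(\gamma)=\inf_{L\in\mathcal P:\ \|\tilde L\|_\infty^2<\gamma}\ \int\big|(I-\tilde L\tilde L^*/\gamma)^{-1/2}(\mathcal X-\tilde L\mathcal Y)\big|^2 .$$

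At $s=0$, no accuracy is given up, and the answer has a geometric form.

**Corollary 1.** *$F(0)$ is the value at $\varepsilon^2$ of the least concave majorant of $\max(H,U)$. Equivalently,*
$$F(0)=\min_{\gamma\ge0}\big\{\gamma\varepsilon^2+\max(\phi(0,\gamma),\psi(\gamma))\big\}.$$
*Hence $F(0)=\mathrm{AR}_\star$ if and only if some supporting line of $U$ at $\varepsilon^2$ lies above $H$.*

For $s=0$, all corrections are zero and a single fallback suffices. The optimal filter runs the Kalman filter until the test fails, and a robust linear filter afterwards.

### 3.2 When the Tradeoff Vanishes

The equality $F(0)=\mathrm{AR}_\star$ means that one filter minimizes both risks.

**Theorem 2.**

*(a) Suppose that no eigenvalue of $A_f$ is an eigenvalue of $A$ or the reciprocal of one. Then there is $\varepsilon_0>0$ such that $F(0)=\mathrm{AR}_\star$ for all $0<\varepsilon\le\varepsilon_0$.*

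*(b) For Lebesgue-almost every $(A,C,\Sigma_w,\Sigma_v)$ satisfying Assumption 1, the hypothesis of (a) holds, and $\varepsilon_0$ can be chosen so that also, for $0<\varepsilon\le\varepsilon_0$, every linear filter with $\mathrm{SR}=\mathrm{SR}_\star$ has $\mathrm{AR}>\mathrm{AR}_\star$.*

Since $A_f$ is stable, part (a) applies whenever all eigenvalues of $A$ lie on the unit circle. This includes the rotations and double integrators used in [4].

For unstable systems, the restriction to small budgets can be removed. If $A$ has no eigenvalue on the unit circle, the state equation has a unique stationary solution $x^\circ=\mathcal X\xi$, which need not be causal. Let $y^\circ=Cx^\circ+v$.

**Theorem 3.** *Suppose that $A$ has no eigenvalue on the unit circle, and that $Aq=\mu q$ with $|\mu|>1$ and $|q|=1$. If*
$$\big(\mathbb E|K^*x^\circ|^2\big)^{1/2}\le\frac{1-|\mu|^{-2}}{|\Sigma_v^{-1/2}Cq|^2\sqrt{\operatorname{tr}\Sigma_v}}, \tag{5}$$
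*then $F(0)=\mathrm{AR}_\star$ for every $\varepsilon>0$. For fixed $(A,C,\Sigma_v)$, condition (5) holds whenever $\|\Sigma_w\|_{\rm op}$ is small enough.*

### 3.3 Bounding the Tradeoff That Remains

**Theorem 4.**

*(a) For every system, budget and $s\ge0$,*
$$\sqrt{\mathrm{AR}_\star}\le\sqrt{F(s)}\le\sqrt{\mathrm{AR}_\star}+\Big(\sqrt{\mathrm{AR}_\star-\mathrm{SR}_\star}-\sqrt s\Big)_+. \tag{6}$$
*In particular, $\min_f\mathrm{AR}(f)=\mathrm{AR}_\star$ and $F(0)\le4\,\mathrm{AR}_\star$.*

*(b) If $A$ is stable and $\varepsilon^2>\mathbb E|y^\circ|^2$, then $\mathrm{AR}_\star=\mathbb E|x^\circ|^2$ and*
$$F(0)-\mathrm{AR}_\star\ge\min\Big\{3,\ \frac{\varepsilon^2}{\mathbb E|y^\circ|^2}-1\Big\}(\mathrm{AR}_\star-\mathrm{SR}_\star)>0.$$

Almost every stable system therefore has both regimes. Optimal robustness costs no accuracy at small budgets, and it costs a positive amount at large ones.

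## 4 Examples

For comparison, Lemma 4 in Appendix C shows that every linear filter with $\mathrm{SR}=\mathrm{SR}_\star$, even a time-varying one, satisfies
$$\mathrm{AR}\ge\mathrm{SR}_\star+\varepsilon^2\|K\|_\infty^2. \tag{7}$$

**An unstable system with no tradeoff.** Take $(A,C,\Sigma_w,\Sigma_v)=(2,1,4/5,1)$. Then
$$P=4,\quad K_0=\mathrm{SR}_\star=\tfrac45,\quad A_f=\tfrac25,\quad \|K\|_\infty=\tfrac43,\quad \mathbb E|x^\circ|^2=\tfrac4{15}.$$
The square of the left side of (5) is at most $\frac{16}9\cdot\frac4{15}=\frac{64}{135}$. The square of the right side is $\frac9{16}$, which is larger. The estimate $f_t=z_t$ shows that $\mathrm{AR}_\star\le(1+\varepsilon)^2$. At every budget, Algorithm 1 therefore has Kalman accuracy and adversarial risk $\mathrm{AR}_\star\le(1+\varepsilon)^2$. A linear filter with the same accuracy has adversarial risk at least $\frac45+\frac{16}9\varepsilon^2$.

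**Poor observability.** Fix a stable system and multiply $C$ and $\Sigma_v^{1/2}$ by $\varrho$. The observability gramian is multiplied by $\varrho^2$, $K$ is divided by $\varrho$, and $\mathrm{SR}_\star$ is unchanged. As $\varrho\to0$, the bound (7) diverges, in line with the trend found in [4]. In contrast, $F(0)\le4\,\mathbb E|x^\circ|^2$ for every $\varrho$.

**A memoryless system.** Take $(A,C,\Sigma_w,\Sigma_v)=(0,\cos\alpha,1,\sin^2\alpha)$ with $0<\alpha<\pi/2$. For $\varepsilon\le\cos\alpha$, the attack
$$z=(1-\varepsilon^2/2)\,y-\varepsilon\sqrt{1-\varepsilon^2/4}\;e/\sin\alpha$$
is stealthy and has power $\varepsilon^2$. It gives
$$F(0)\ge\sin^2\alpha+\varepsilon^2\cos^2\alpha+2\varepsilon\sqrt{1-\varepsilon^2/4}\,\sin\alpha\cos\alpha.$$
The static gain $\cos\alpha-\varepsilon\sin\alpha/\sqrt{1-\varepsilon^2}$ and the triangle inequality give
$$\mathrm{AR}_\star\le\big(\sqrt{1-\varepsilon^2}\sin\alpha+\varepsilon\cos\alpha\big)^2.$$
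For larger budgets, $F(0)$ is nondecreasing and $\mathrm{AR}_\star\le1$. Altogether,
$$F(0)-\mathrm{AR}_\star\ge\min(\varepsilon,\cos\alpha)^2\sin^2\alpha>0\qquad\text{for all }\varepsilon>0.$$
This static problem has a strict tradeoff at every budget, so the hypothesis of Theorem 2(a) cannot be dropped.

The same system shows that (6) is sharp. For $\varepsilon\ge2$ we have $\mathrm{AR}_\star=1$. The attack $z=-x$ is stealthy and within budget, and it gives $J(L,M)=\|1+\cos\alpha+L\|_2^2$. Hence
$$F(s)=\big(1+(\cos\alpha-\sqrt s)_+\big)^2.$$
This is equality in the upper bound of (6) for every $s$, and $F(0)/\mathrm{AR}_\star\to4$ as $\alpha\to0$.

## 5 Conclusion

Over long horizons, a filter pays for robustness on clean data only because of attacks that leave the law of the measurements unchanged. Comparing these with open attacks gives the exact Pareto boundary and an exact criterion for its collapse.

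The results are asymptotic, and we give no rate of convergence in $T$. They do not contradict the short-horizon experiments of [4], where there is little data for a test. Our adversary sees the whole realization, as in [4]. The boundary against the causal adversary of [5], and its analogue for output feedback control, remain to be determined.

## Appendix A. Proofs of the Duality Statements

Give stationary attacks the topology of convergence at each lag. The sets $\{\operatorname{pow}\le b\}$ are compact. Since all impulse responses are summable, $J(L,\cdot)$ is continuous for $L\in\mathcal P$, and the stealthy attacks form a closed set.

Under the zero attack, $J=\mathrm{SR}_\star+\|L\|_2^2$. More generally,
$$\mathrm{SR}_\star+b\|\tilde L\|_\infty^2\le\max_{\operatorname{pow}(M)\le b}J(L,M)\le\Big(\sqrt{\mathrm{SR}_\star+\|L\|_2^2}+\sqrt b\,\|\tilde L\|_\infty\Big)^2. \tag{8}$$
The upper bound is the triangle inequality. For the lower bound, take $\delta$ to be a Gaussian sinusoid at the peak frequency of $\tilde L$, independent of $\xi$.

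Under a stealthy attack, $\mathbb E|(L-L')u|^2=\|L-L'\|_2^2$. Minkowski's inequality therefore gives
$$\big|\sqrt{V(\mathbf L)}-\sqrt{V(\mathbf L')}\big|\le\|\mathbf L-\mathbf L'\|. \tag{9}$$

**Lemma 2.** *We have $U(b)=\inf_{L\in\mathcal P}\max_{\operatorname{pow}(M)\le b}J(L,M)$. If $\gamma<\gamma_\infty$, then $\psi(\gamma)=\infty$. If $\gamma>\gamma_\infty$, then*
$$\psi(\gamma)=\inf_{L\in\mathcal P}\sup_M[J(L,M)-\gamma\operatorname{pow}(M)]<\infty.$$

*Proof.* We use a standard minimax argument. Let $\Phi(L,M)$ be convex in $L$, and continuous and affine in $M$ on a convex set. Suppose some $\Phi(L_0,\cdot)$ has compact superlevel sets.

If $c>\sup_M\inf_L\Phi$, the closed sets $\{\Phi(L,\cdot)\ge c\}$ have empty intersection. By compactness, so do finitely many of them, indexed by $L_0,\dots,L_r$. Separate the convex set $\{(\Phi(L_j,M))_j\}$ from $[c,\infty)^{r+1}$. This gives convex weights $\kappa_j$ with $\sum_j\kappa_j\Phi(L_j,M)\le c$ for all $M$. Thus $\sup_M\Phi(\sum_j\kappa_jL_j,M)\le c$, and the infimum and supremum commute.

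Apply this to $J$ on $\{\operatorname{pow}\le b\}$ to get the first claim. Then (8) gives $U(b)\ge b\gamma_\infty$, which proves the second. For the third, apply it to $J-\gamma\operatorname{pow}$, choosing $L_0$ with $\|\tilde L_0\|_\infty^2<\gamma$. Compactness and finiteness follow from (8). ∎

### A.1 Proof of Lemma 1

As a function of the budget $b\ge0$, the value (3) is finite, concave and nondecreasing. It has a supporting line of nonnegative slope at $b=\varepsilon^2$. So it equals the minimum over $\gamma\ge0$ of the expression in (4). That expression is infinite for $\gamma<\gamma_\infty$. Increasing $\gamma$ by $\eta$ increases it by at most $\eta\varepsilon^2$, since $\phi$ and $\psi$ are nonincreasing. This proves (4).

Next, split the spectral measure of a stealthy attack into its absolutely continuous and singular parts. Since $\xi$ is white, the singular part $M^{\rm s}$ lies in the $\delta\delta$ block. Since $u$ is white, $WM^{\rm s}W^*=0$ and the absolutely continuous part is itself stealthy. The contribution of $M^{\rm s}$ to $J(L,\cdot)$ is therefore the same for every $L$. It is at most $\gamma_\infty$ times the power of $M^{\rm s}$, so for $\gamma>\gamma_\infty$ the singular part can be discarded.

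We may now optimize at each frequency, as in the Gaussian coupling problem of [18]. Outside finitely many frequencies, $W$ is invertible and
$$a-Lu=\mathcal X\xi-\tilde Lz,\qquad u=Wz,\qquad z=\mathcal Y\xi+\delta.$$
Stealth means $S_{zz}=\mathcal Y\mathcal Y^*$. The possible cross-spectra are then $S_{z\xi}=\mathcal YO$ with $\|O\|_{\rm op}\le1$. The density of $J-\gamma\operatorname{pow}$ is
$$|\mathcal X|^2+|\tilde L\mathcal Y|^2-2\gamma|\mathcal Y|^2+2\operatorname{Re}\operatorname{tr}\big[(\gamma\mathcal Y^*-\mathcal X^*\tilde L)\mathcal YO\big].$$
The polar decomposition gives a measurable maximizer and the stated integrand. This integrand is nonnegative, because the zero attack is feasible. To obtain attacks of finite power, use the maximizer where its spectral density is below a threshold and the zero attack elsewhere. Then apply monotone convergence.

Finally, if $\|\tilde L\|_\infty^2<\gamma$, completing the square in $\delta$ evaluates $\sup_M[J-\gamma\operatorname{pow}]$ as the integral in the formula for $\psi$. By (8), any $L$ for which this supremum is finite has $\|\tilde L\|_\infty^2\le\gamma$. A convex combination with $L_0$ makes the inequality strict at arbitrarily small cost. Lemma 2 completes the proof. ∎

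### A.2 Proof of Corollary 1

By concavity of $H$,
$$F(0)=V(0)=\sup\{\tau H(b_1)+(1-\tau)U(b_2):\ 0\le\tau<1,\ \tau b_1+(1-\tau)b_2\le\varepsilon^2\}.$$
Allowing $\tau=1$ does not change the supremum. Since $H$ and $U$ are concave and nondecreasing, this is their least common concave majorant at $\varepsilon^2$. A line of slope $\gamma\ge0$ lies above both exactly when its intercept is at least $\max(\phi(0,\gamma),\psi(\gamma))$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Achievability

**Choice of inputs.** Fix $\eta>0$. Averaging a schedule over intervals and truncating its impulse responses do not increase its norm. By (9), there is thus a step schedule $\mathbf L$ with $\|\mathbf L\|^2\le s$ and $V(\mathbf L)\le F(s)+\eta$, taking values $L_1,\dots,L_k$ on $k$ equal intervals. We may replace $k$ by any multiple without changing $\mathbf L$.

For each $0\le i<k$, take a minimizer over $\gamma\ge0$ of the expression in (4) at $\tau=i/k$, and add $\eta$ to it. Call the result $\gamma_i$, so that $\gamma_i\ge\gamma_\infty+\eta$. By Lemma 2, choose $L'_i\in\mathcal P$ with
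$$J(L'_i,M)-\gamma_i\operatorname{pow}(M)\le\psi(\gamma_i)+\eta\qquad\text{for all }M. \tag{10}$$
The zero attack gives $\|L'_i\|_2^2\le\psi(\gamma_\infty+\eta)+\eta$. Hence $\|L_{i+1}-L'_i\|_2\le B$ for a constant $B$ independent of $i$ and $k$.

Let $g$ be the correction produced by Algorithm 1. At each time, $g_t$ is the output of one of finitely many fixed filters. So $\frac1T\sup_\delta\|a-g\|^2$ is at most a constant times $1+\frac1T\|e\|^2+\frac1T\|\nu\|^2$, and is uniformly integrable in $T$.

**Standard risk.** Without attack, each $D_\ell$ is a martingale with $\mathbb E|D_\ell(T)|^2=O(T)$, uniformly in $\ell$. By Doob's inequality, an alarm has probability $O(T^{-1/3}\log T)$. Uniform integrability and (2) give $\mathrm{SR}=\mathrm{SR}_\star+\|\mathbf L\|^2$.

**Adversarial risk.** Fix a noise realization for which $\frac1t\sum_{j=1}^t\xi_j\xi_{j-\ell}^\top\to\mathbf 1_{\{\ell=0\}}I$ for every $\ell$. This holds almost surely. Take any admissible attacks, one for each $T$. Pass to a subsequence that realizes the upper limit of the average loss and on which the alarm index $i$ is constant. If there is no alarm, put $i=k-1$.

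For any fixed $L\in\mathcal P$ and any interval of $N$ times before the alarm, the tests imply
$$\sum_t|(Lu)_t|^2=N\|L\|_2^2+O(T^{2/3}). \tag{11}$$
Indeed, the lagged sums obtained by expanding the square are controlled by differences of the $D_\ell$. In the same way, $u$ has energy $pN+O(T^{2/3})$ on the interval. Let $\tilde g$ be the correction that switches to $L'_i$ immediately after time $t_i$. By (11),
$$\|g-\tilde g\|^2\le B^2T/k+o(T). \tag{12}$$

The correction $\tilde g$ is time-invariant on each of $i+1$ segments. Their relative lengths tend to $\kappa_1=\dots=\kappa_i=1/k$ and $\kappa_{i+1}=1-i/k$.

We localize with windows $\chi_1,\dots,\chi_{i+1}$ satisfying $\sum_j\chi_j^2=1$. Each $\chi_j$ is the indicator of its segment, with one modification. During the last $\lceil\sqrt T\rceil$ steps of each segment $j\le i$, the pair $(\chi_j,\chi_{j+1})$ rotates at constant speed from $(1,0)$ to $(0,1)$. Extend the windows as constants outside $[1,T]$. All transition zones precede the alarm, so both $u$ and $\xi$ have energy $o(T)$ on them.

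Let $\zeta$ equal $(\xi,\delta)$ on $[1,T]$ and zero elsewhere, so that $\|\zeta\|=O(\sqrt T)$. On $[1,T]$, the signals $a,u$ differ from $G_a\zeta,G_u\zeta$ by an initial-condition response of norm $O(1)$. For any stable rational $G=\sum_\ell G_\ell\lambda^\ell$,
$$\|\chi_jG\zeta-G(\chi_j\zeta)\|\le\operatorname{Lip}(\chi_j)\,\|\zeta\|\sum_\ell\ell|G_\ell|=O(1). \tag{13}$$

The sequences
$$\ell\mapsto\frac1{\kappa_jT}\sum_t(\chi_j\zeta)_{t+\ell}(\chi_j\zeta)_t^\top$$
are positive semidefinite and uniformly bounded. Along a further subsequence they converge at each lag to sequences $M_j$. By the choice of the noise realization, each $M_j$ is a stationary attack. The budget gives $\sum_j\kappa_j\operatorname{pow}(M_j)\le\varepsilon^2$.

By summability, the normalized autocorrelations of $G(\chi_j\zeta)$ converge to the autocovariances of the output of $G$ under $M_j$. Take $G=G_u$. By (13) and the tests, $M_j$ is stealthy for $j\le i$.

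Now write $\|a-\tilde g\|^2=\sum_j\|\chi_j(a-\tilde g)\|^2$. On the support of $\chi_j$, the correction $\tilde g$ uses the filter of segment $j$, except on a transition zone. By (11), that exception changes the signal by $o(\sqrt T)$ in norm. Using (13), and then (10),
$$
\begin{aligned}
\limsup\tfrac1T\|a-\tilde g\|^2
&\le\frac1k\sum_{j\le i}J(L_j,M_j)+\Big(1-\frac ik\Big)J(L'_i,M_{i+1})\\
&\le\gamma_i\varepsilon^2+\frac1k\sum_{j\le i}\phi(L_j,\gamma_i)+\Big(1-\frac ik\Big)\psi(\gamma_i)+\eta\\
&\le F(s)+\eta(2+\varepsilon^2).
\end{aligned}
$$

The attacks were arbitrary. With (12) and uniform integrability, we obtain
$$\sqrt{\mathrm{AR}}\le\sqrt{F(s)+\eta(2+\varepsilon^2)}+B/\sqrt k.$$
Take $\eta$ small and then $k$ large. A diagonal choice, changing the inputs slowly enough with $T$, gives one filter with $\mathrm{SR}\le\mathrm{SR}_\star+s$ and $\mathrm{AR}\le F(s)$.

When $s=0$, we may instead take every $\gamma_i$ to be $\eta$ plus the minimizer in Corollary 1. One fallback then suffices. ∎

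### B.2 Making an Attack Exactly Stealthy

An arbitrary filter may exploit even a small change in the law of its input, so the converse needs exact stealth. The difficulty is that $W$ has no bounded causal inverse when $A$ is not stable.

**Lemma 3.** *Let $T_0\le T$, and let $(\nu,\delta)$ be centered and jointly Gaussian on $[1,T_0]$, with $\nu$ standard. Suppose that $\|\operatorname{Cov}\delta\|_{\rm op}=O(1)$ and that $u=\nu+W\delta$ satisfies $|\operatorname{Cov}u-I|=O(1)$. Then there is $\delta'$ such that $\nu+W\delta'$ is standard Gaussian and $\mathbb E\|\delta'-\delta\|^2=o(T)$. It is a linear function of $(\nu,\delta)$ and fresh independent Gaussians.*

*Proof.* On $[1,T_0]$, the filter $W$ acts by a block triangular matrix $\mathsf W$ with
$$\det\mathsf W=(\det\Omega)^{-T_0/2},\qquad \|\mathsf W\|_{\rm op}\le\|W\|_\infty.$$
So the number $N$ of its singular values below $T^{-1/4}$ is $O(T/\log T)$. In singular coordinates, write $u_1=\nu_1+\Delta_1\delta_1$ for these directions and $u_2=\nu_2+\Delta_2\delta_2$ for the others.

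Let $Y=\operatorname{Cov}u_2$ and $X=\operatorname{Cov}(u_2,\nu_1)$. Then $|Y-I|=O(1)$, $\|X\|_{\rm op}=O(1)$, and
$$|X|\le|\operatorname{Cov}(u_2,u_1)|+|\operatorname{Cov}(u_2,\Delta_1\delta_1)|=O(1)+O(T^{-1/4}\sqrt N)=o(T^{1/4}).$$

The vector $u_2-X\nu_1$ is independent of $\nu_1$. Its covariance $Z=Y-XX^\top$ satisfies $|Z-I|=o(T^{1/4})$. Write this vector as $Z^{1/2}u_2'$, with $u'_2$ standard and independent of $\nu_1$, using fresh Gaussians on $\ker Z$. Then
$$(\mathbb E|u'_2-u_2|^2)^{1/2}\le|X|+|Z^{1/2}-I|=o(T^{1/4}).$$
Set $\delta'_1=0$ and $\delta'_2=\delta_2+\Delta_2^{-1}(u'_2-u_2)$. The new innovation is $(\nu_1,u'_2)$, which is standard. Also,
$$\mathbb E\|\delta'-\delta\|^2\le O(N)+T^{1/2}\,o(T^{1/2})=o(T). \qquad∎$$

### B.3 Converse

Let $f=\hat x+g$ satisfy $\mathrm{SR}(f)\le\mathrm{SR}_\star+s$. Pass to a subsequence realizing $\liminf_T\mathrm{AR}_T(f)$. Extract the linear part of $g$ on clean data:
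$$L^T_{t,\ell}=\mathbb E[g_t(\nu)\nu_{t-\ell}^\top]\,\mathbf 1_{\{0\le\ell<t\}},\qquad \mathbf L^T(\theta)=\sum_\ell L^T_{\lceil\theta T\rceil,\ell}\lambda^\ell.$$
Bessel's inequality gives $\|\mathbf L^T\|^2\le\frac1T\mathbb E\|g(\nu)\|^2$. By (2), a further subsequence converges weakly to a schedule $\mathbf L$ with $\|\mathbf L\|^2\le s$.

It suffices to prove that $\lim\mathrm{AR}_T(f)\ge V(\mathbf L)$. Fix a feasible triple $(\tau,\mathbf M,M')$ in (3).

**Step 1: bounded spectra.** As shown in Appendix A.1, the singular part of a stealthy attack does not affect $u$ and adds the same amount to $J(L,\cdot)$ for every $L$. Since $\tau<1$, we can move all singular parts of $\mathbf M$ into $M'$, rescaling by the interval lengths. This preserves the objective and the total power.

Next, replace each remaining spectral density by that of the zero attack wherever its norm exceeds a threshold. This preserves stealth and does not increase power. The objective converges as the threshold grows, by dominated convergence. We may therefore assume that the values of $\mathbf M$ have bounded spectral densities.

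**Step 2: the open attack.** Under $M'$, let $r_t=a_t-\mathbb E[a_t\mid (u_j)_{j\le t}]$. Then
$$\mathbb E|r|^2=\mathbb E\langle a,r\rangle=\operatorname{mmse}(M'),\qquad \mathbb E[r_\ell u_0^\top]=0\quad(\ell\ge0).$$
Multiply the joint autocovariance of $(\zeta,r)$ by the positive semidefinite sequence $\rho(\ell)=(1-|\ell|/m)_+$. This defines a stationary Gaussian process $(\zeta',r')$ with range of dependence at most $m$. The process $\zeta'$ is a stationary attack of the same power, and $\mathbb E|r'|^2=\operatorname{mmse}(M')$.

Put $a'=G_a\zeta'$ and $u'=G_u\zeta'$. For $\ell\ge0$, the orthogonality above gives
$$\mathbb E[r'_\ell u_0'^\top]=\sum_{j\ge0}\big(\rho(\ell+j)-\rho(\ell)\big)\,\mathbb E[r_{\ell+j}\zeta_0^\top]\,G_{u,j}^\top.$$
This is $O(1/m)$ uniformly in $\ell$, and it vanishes for $\ell\ge m$. Similarly, tapering changes $\mathbb E\langle a,r\rangle$ by $O(1/m)$. Hence
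$$\sum_{\ell\ge0}|\mathbb E[r'_\ell u_0'^\top]|^2=O(1/m),\qquad \mathbb E\langle a',r'\rangle=\operatorname{mmse}(M')+O(1/m). \tag{14}$$

**Step 3: concatenation.** Choose a step schedule $\mathbf L^0$ with $\|\mathbf L^0-\mathbf L\|^2\le\eta$. Partition $[0,\tau]$ into intervals on which both $\mathbf M$ and $\mathbf L^0$ are constant. Scale these to segments of $[1,T_0]$, where $T_0=\lfloor\tau T\rfloor$.

On each segment, use an independent stationary process with the corresponding law $\mathbf M(\theta)$, and attach to it the stationary signal $r=a-\mathbf L^0(\theta)u$. On $(T_0,T]$, use an independent copy of $(\zeta',r')$. For $t\le0$, use independent white noise and $\delta=0$.

Let $\tilde a,\tilde u$ be the concatenations of the stationary error and innovation signals of these copies. The signals actually produced by the concatenated input differ from them by exponentially decaying boundary terms. Thus
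$$\mathbb E\|a-\tilde a\|^2+\mathbb E\|u-\tilde u\|^2=O(1).$$
On $[1,T_0]$, the signal $\tilde u$ is standard Gaussian, so $|\operatorname{Cov}u-I|=O(1)$ there. Apply Lemma 3 on this interval. Afterwards $u$ is exactly standard on $[1,T_0]$, and the displayed error is $o(T)$.

Finally, fix $c\in(0,1)$ and an independent white noise $\xi^0$. Replace
$$(\xi,\delta,r)\quad\text{by}\quad\sqrt{1-c}\,(\xi,\delta,r)+\sqrt c\,(\xi^0,0,0).$$
All variables remain centered and jointly Gaussian, and they have the following properties.

- The noise $\xi$ is standard white, so $(x,y)$ has its correct law.
- The innovation $u$ is standard on $[1,T_0]$.
- On $[1,T]$, $\operatorname{Cov}u\succeq cI$.
- The average energy $\|\delta\|^2/T$ converges in probability to a number at most $(1-c)\varepsilon^2$.

For the last property, note that $\operatorname{Cov}\delta$ had bounded operator norm before the correction of Lemma 3, and that the correction has expected energy $o(T)$.

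Hence the event $\mathcal B=\{\|\delta\|^2\le T\varepsilon^2\}$ has probability tending to one, and
$$T\,\mathrm{AR}_T(f)\ge\mathbb E\big[\mathbf 1_{\mathcal B}\|a-g(u)\|^2\big]. \tag{15}$$

**Step 4: times up to $T_0$.** Use the inequality
$$|a_t-g_t|^2\ge2\langle a_t-g_t,r_t\rangle-|r_t|^2.$$
On this interval, $\mathbb E\|a\|^2$ and $\mathbb E\|g(u)\|^2$ are $O(T)$, the latter because $u$ has its clean law. Also $\mathbb E\|r\|^4=O(T^2)$. By Cauchy–Schwarz, removing $\mathbf 1_{\mathcal B}$ from the sum of the right sides changes its expectation by $o(T)$.

Joint Gaussianity gives $\mathbb E[r_t\mid u_1,\dots,u_t]=\sum_{\ell<t}\mathbb E[r_tu_{t-\ell}^\top]u_{t-\ell}$. Therefore
$$\mathbb E\langle g_t(u),r_t\rangle=\sum_{0\le\ell<t}\big\langle L^T_{t,\ell},\,\mathbb E[r_tu_{t-\ell}^\top]\big\rangle.$$
View the array $(\mathbb E[r_tu_{t-\ell}^\top])_{0\le\ell<t}$ as a function of $\theta=t/T$. It converges strongly in $L^2([0,\tau];\ell^2)$ to $1-c$ times its stationary value under $\mathbf M(\theta)$.

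To see this, work before the final mixing, which only contributes the factor $1-c$. With $\tilde u$ in place of $u$, the array is a square-summable sequence truncated at the start of the current segment. The remaining error satisfies
$$|\operatorname{Cov}(r,u-\tilde u)|^2\le\|\operatorname{Cov}r\|_{\rm op}\,\mathbb E\|u-\tilde u\|^2=o(T).$$

Pair this strong convergence with the weak convergence of $\mathbf L^T$. The contribution of these times to (15), divided by $T$, has lower limit at least
$$(1-c)\int_0^\tau\mathbb E_{\mathbf M(\theta)}\big[2\langle a-\mathbf Lu,a-\mathbf L^0u\rangle-|a-\mathbf L^0u|^2\big]d\theta.$$
The integrand equals $J(\mathbf L,\mathbf M)-\|\mathbf L-\mathbf L^0\|_2^2$. So this quantity is at least
$$(1-c)\int_0^\tau J(\mathbf L,\mathbf M)\,d\theta-\eta. \tag{16}$$

**Step 5: later times.** Discard the nonnegative losses at times $T_0<t\le T_0+\sqrt T$. For the remaining times and large $T$, the Gaussian vector $a_t$ has variance bounded independently of $m$, $c$ and $T$.

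Let $\bar g_t=g_t\mathbf 1_{\{|g_t|\le\Theta\}}$. If $|g_t|>\Theta$ and $|a_t|\le\Theta/2$, then $|a_t-g_t|\ge|a_t|$. Hence, in all cases,
$$|a_t-g_t|^2\ge2\langle a_t-\bar g_t,r_t\rangle-|r_t|^2-|a_t|^2\mathbf 1_{\{|a_t|>\Theta/2\}}.$$
The last term has expectation $O(\Theta^{-2})$. The right side is bounded in $L^2$, so removing $\mathbf 1_{\mathcal B}$ costs $o(1)$, uniformly in $t$.

Once $\sqrt T>m$, the vector $r_t$ is independent of everything used up to time $T_0$, and also of $(\zeta'_j)_{j\le T_0}$. Its covariances with $a_t$ and $u_1,\dots,u_t$ are thus exactly $1-c$ times their stationary values. By (14) and $\operatorname{Cov}u\succeq cI$,
$$|\mathbb E\langle\bar g_t,r_t\rangle|\le\Theta\,\big(\mathbb E\big|\mathbb E[r_t\mid u_1,\dots,u_t]\big|^2\big)^{1/2}=O\big(\Theta/\sqrt{cm}\big).$$
Each of these times therefore contributes at least
$$(1-c)\operatorname{mmse}(M')-O\big(m^{-1}+\Theta/\sqrt{cm}+\Theta^{-2}\big)-o(1).$$

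Add this to (16). Let $T\to\infty$, then $m\to\infty$, then $\Theta\to\infty$, and finally $c,\eta\to0$. We obtain the objective of (3) for the chosen triple. Hence $\lim\mathrm{AR}_T(f)\ge V(\mathbf L)\ge F(s)$. ∎

## Appendix C. Proofs for Sections 3.2 and 3.3

**Lemma 4.** *Every linear filter with $\mathrm{SR}=\mathrm{SR}_\star$ satisfies $\mathrm{AR}\ge\max_{\operatorname{pow}(M)\le\varepsilon^2}J(0,M)$. In particular, (7) holds.*

*Proof.* Write $g(u)=\mathsf Gu$. By (2), $|\mathsf G|^2=o(T)$. Given $M$, taper it as in Step 2 above and mix it with the zero attack. This changes $J(0,M)$ arbitrarily little, and yields an attack with bounded spectral density and power below $\varepsilon^2$.

Apply this attack on $[1,T]$. It respects the budget with probability tending to one, $\mathbb E\|\mathsf Gu\|^2=o(T)$, and $\|a\|^2/T\to J(0,M)$ in probability. Fatou's lemma gives the first claim. The second follows from (8). ∎

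### C.1 Proof of Theorem 2(a)

Let $d=-K^*e$ and $\sigma^2=\mathbb E|d|^2$. By (1),
$$J(0,M)=\mathrm{SR}_\star+2\,\mathbb E\langle d,\delta\rangle+\mathbb E|K\delta|^2. \tag{17}$$
Thus $d$ is the most damaging direction to first order. The attack $\delta=\kappa d$ changes the spectrum of $u$ by $\kappa\Lambda+O(\kappa^2)$, where
$$\Lambda=WS_{d\nu}+S_{\nu d}W^*.$$

**The direction $d$ is detectable.** We show that $\Lambda\not\equiv0$. The recursion $\hat x_t=A\hat x_{t-1}+K_0\Omega^{1/2}u_t$ gives
$$KW^{-1}=(I-\lambda A)^{-1}K_0\Omega^{1/2}.$$
Also, $\mathbb E[\nu_\ell e_0^\top]=\Omega^{-1/2}CAA_f^{\ell-1}P^+$ for $\ell\ge1$, and it is zero for $\ell\le0$. So
$$S_{\nu e}=\lambda\Omega^{-1/2}CA(I-\lambda A_f)^{-1}P^+.$$
Since $K_0CA=A-A_f$, the resolvent identity yields
$$h(\lambda):=\operatorname{tr}(KW^{-1}S_{\nu e})=\operatorname{tr}\big[\big((I-\lambda A)^{-1}-(I-\lambda A_f)^{-1}\big)P^+\big].$$
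We have $S_{\nu d}=-S_{\nu e}K$. At all but finitely many points of the unit circle, therefore,
$$\operatorname{tr}(W^{-1}\Lambda W^{-*})=-h(\lambda)-h(1/\lambda).$$

If $\Lambda\equiv0$, the rational function $(h(\lambda)+h(1/\lambda))/\lambda$ vanishes identically. Sum its residues over the distinct eigenvalues of $A_f$. The term $h(\lambda)/\lambda$ is analytic at these points, by the hypothesis, the stability of $A_f$, and $h(0)=0$. The other term is
$$\operatorname{tr}\big[\big((\lambda I-A)^{-1}-(\lambda I-A_f)^{-1}\big)P^+\big].$$
Since $A$ and $A_f$ have disjoint spectra, its residues sum to $-\operatorname{tr}P^+\ne0$. Hence $\Lambda\not\equiv0$, and in particular $\sigma>0$.

**Stealthy attacks lose at first order.** Put $d'=W^*\Lambda\nu$. Then $2\,\mathbb E\langle d',d\rangle=\|\Lambda\|_2^2>0$, so
$$\sigma_1^2:=\min_{\kappa\in\mathbb R}\mathbb E|d-\kappa d'|^2<\sigma^2.$$
A stealthy attack satisfies $\mathbb E\langle u,\Lambda u\rangle=\mathbb E\langle\nu,\Lambda\nu\rangle$. If its power is at most $b$, this gives
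$$2\,\mathbb E\langle d',\delta\rangle=-\mathbb E\langle W\delta,\Lambda W\delta\rangle=O(b).$$
By (17) and Cauchy–Schwarz,
$$H(b)\le\mathrm{SR}_\star+2\sigma_1\sqrt b+O(b). \tag{18}$$

**Knowing the attack helps only at second order.** Take $\delta=\sqrt b\,d/\sigma$. Uniformly on the circle, $S_{uu}=I+O(\sqrt b)$ and $S_{au}=S_{e\nu}+O(\sqrt b)$. The causal part of $S_{e\nu}$ is zero. For small $b$ and all $L\in\mathcal P$, it follows that
$$J(L,M)\ge J(0,M)-O(\sqrt b)\|L\|_2+\tfrac12\|L\|_2^2\ge J(0,M)-O(b).$$
Consequently,
$$U(b)\ge\mathrm{SR}_\star+2\sigma\sqrt b-O(b). \tag{19}$$

**Conclusion.** By (18) and (19), $H\le U$ on some interval $[0,b_0]$ with $b_0>0$. Every supporting line of $U$ lies above $H$ on this interval.

By (19) and the continuity of $U$ at zero, the slopes of the supporting lines at $\varepsilon^2$ tend to infinity as $\varepsilon\to0$. For small $\varepsilon$, they exceed $(H(b_0)-H(0))/b_0$. By concavity, this number bounds the slopes of $H$ beyond $b_0$. So these lines lie above $H$ everywhere, and Corollary 1 applies. ∎

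### C.2 Proof of Theorem 2(b)

Define
$$\Xi=\mathbb E\big[e_0(Wd)_0^\top-(Kd)_0\nu_0^\top\big].$$
We first show that $\Xi\ne0$ forces a strict tradeoff among linear filters at small budgets.

Suppose that a linear filter attains both $\mathrm{SR}_\star$ and $\mathrm{AR}_\star$. Let $M$ attain $U(\varepsilon^2)$. By Lemma 4,
$$\mathrm{AR}_\star=\operatorname{mmse}(M)\le J(0,M)\le\max_{\operatorname{pow}\le\varepsilon^2}J(0,\cdot)\le\mathrm{AR}_\star.$$
So $L=0$ is optimal against $M$, which gives $\mathbb E[a_0u_0^\top]=0$. Also, $M$ maximizes (17) within the budget. Comparison with $\delta=\varepsilon d/\sigma$ gives $\mathbb E\langle d,\delta\rangle\ge\varepsilon\sigma-O(\varepsilon^2)$, and hence $\mathbb E|\delta/\varepsilon-d/\sigma|^2=O(\varepsilon)$. Substituting in (1),
$$0=\mathbb E[a_0u_0^\top]=\varepsilon\,\Xi/\sigma+O(\varepsilon^{3/2}).$$
If $\Xi\neq0$, this is impossible for small $\varepsilon$.

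It remains to prove that both conditions are generic. Parametrize systems by $(A,C,P,\Sigma_v)$, on the open set where $P$, $\Sigma_v$ and $\Sigma_w:=P-AP^+A^\top$ are positive definite. The matrix $A_f$ is stable on this set. The map to $(A,C,\Sigma_w,\Sigma_v)$ is smooth between spaces of equal dimension, so it preserves null sets. Its image contains every system satisfying Assumption 1. It is therefore enough to show that each condition fails only on the zero set of a nonzero rational function.

The hypothesis of (a) is equivalent to
$$\det(A\otimes I-I\otimes A_f)\,\det(I-A\otimes A_f)\ne0.$$
This expression is rational in the parameters. It is nonzero when $A$ is a Jordan block with eigenvalue one and $(A,C)$ is observable.

For the second condition, let $\pi(\lambda)=\det(I-\lambda A_f)$. Each entry of
$$\Xi\,\Omega^{1/2}=\int\big(KK^*S_{e\nu}-S_{ee}KW^*\big)\Omega^{1/2}$$
is the mean of a Laurent polynomial divided by $|\pi|^4$. The coefficients are rational in the parameters. The Fourier coefficients of $|\pi|^{-4}$ are also rational in the parameters, by the Yule–Walker equations for the stable polynomial $\pi^2$. Thus $\Xi\,\Omega^{1/2}$ is rational. At $A=0$ it equals $-P^+K_0$, which is nonzero when $C\ne0$. ∎

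### C.3 Proof of Theorem 3

The process $x^\circ-Ky^\circ$ is a stationary solution of the stable error recursion. Hence $e=x^\circ-Ky^\circ$ and $\nu=Wy^\circ$. Moreover,
$$W^{-1}=\big(I+\lambda CA(I-\lambda A)^{-1}K_0\big)\Omega^{1/2}$$
is bounded on the unit circle. Under a stealthy attack, $z=y^\circ+\delta=W^{-1}u$ therefore has the law of $y^\circ$. In particular $\mathbb E|Kz|^2=\mathbb E|Ky^\circ|^2$, and so
$$J(0,M)=\mathbb E|x^\circ-Kz|^2=\mathrm{SR}_\star-2\,\mathbb E\langle K^*x^\circ,\delta\rangle.$$
Writing $\beta$ for the left side of (5), we get $H(b)\le\mathrm{SR}_\star+2\beta\sqrt b$ for all $b$.

Now consider the attack $\delta=\kappa v$ with $\kappa=\sqrt{b/\operatorname{tr}\Sigma_v}$. It multiplies the measurement noise by $1+\kappa$. For every $L\in\mathcal P$,
$$J(L,M)=\mathrm{SR}_\star+\|L\|_2^2+(2\kappa+\kappa^2)\|\tilde L\Sigma_v^{1/2}\|_2^2.$$
Since $(I-A_f/\mu)q=K_0Cq$, we have $K(1/\mu)Cq=q$ and $W(1/\mu)Cq=0$. Thus $\tilde L(1/\mu)Cq=q$ for every $L$. Cauchy–Schwarz, applied to the power series of $\tilde L$, gives
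$$1\le\|\tilde L\Sigma_v^{1/2}\|_2^2\,\frac{|\Sigma_v^{-1/2}Cq|^2}{1-|\mu|^{-2}}.$$
Hence $U(b)\ge\mathrm{SR}_\star+2\beta'\sqrt b$, where $\beta'$ is the right side of (5). If $\beta\le\beta'$, then $H\le U$ everywhere, and Corollary 1 applies at every budget.

For the last claim, note that $\|K\Sigma_v^{1/2}\|_2^2\le\mathrm{SR}_\star$, so
$$\beta^2\le\|K\|_2^2\,\|\mathcal X\|_\infty^2\le\mathrm{SR}_\star\,\|\Sigma_v^{-1}\|_{\rm op}\,\|\Sigma_w\|_{\rm op}\max_{|\lambda|=1}\|(I-\lambda A)^{-1}\|_{\rm op}^2.$$
Since $\mathrm{SR}_\star$ is monotone in $\Sigma_w$, this tends to zero with $\Sigma_w$. The number $\beta'$ is positive and does not depend on $\Sigma_w$. ∎

### C.4 Proof of Theorem 4

(a) Taking $\tau=0$ gives $F(s)\ge\mathrm{AR}_\star$. For the upper bound, use Lemma 2 to choose $L\in\mathcal P$ with
$$\max_{\operatorname{pow}(M)\le\varepsilon^2}J(L,M)\le\mathrm{AR}_\star+\eta.$$
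The zero attack gives $\|L\|_2^2\le\mathrm{AR}_\star-\mathrm{SR}_\star+\eta$. Since $\operatorname{mmse}\le J(L,\cdot)$ and $J(L,\cdot)$ is affine, the constant schedule $L$ has $V(L)\le\mathrm{AR}_\star+\eta$. Shrink it, if necessary, to norm $\sqrt s$. Apply (9) and let $\eta\to0$ to obtain (6). The remaining claims follow from Theorem 1.

(b) The attack $\delta=-y^\circ$ has power $\mathbb E|y^\circ|^2$ and gives $u=0$ and $a=x^\circ$. Its mmse is $\mathbb E|x^\circ|^2$. This is also the adversarial risk of the filter $f=0$, so $\mathrm{AR}_\star=\mathbb E|x^\circ|^2$. By orthogonality,
$$\mathrm{AR}_\star-\mathrm{SR}_\star=\mathbb E|Ky^\circ|^2>0.$$

The attack $\delta=-2y^\circ$ is stealthy and has power $4\,\mathbb E|y^\circ|^2$. It gives $a=e+2Ky^\circ$, so
$$J(0,M)=\mathrm{AR}_\star+3(\mathrm{AR}_\star-\mathrm{SR}_\star).$$
Use this attack for a fraction $\tau$ of the horizon and the first attack afterwards. The combination is feasible when $\tau<1$ and $(1+3\tau)\,\mathbb E|y^\circ|^2\le\varepsilon^2$. Its value is $\mathrm{AR}_\star+3\tau(\mathrm{AR}_\star-\mathrm{SR}_\star)$. Taking the supremum over $\tau$ proves the claim. ∎
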